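# A SHARP TRIANGLE INEQUALITY BETWEEN PERIMETER-TYPE DIVERGENCES OF DIFFERENT ORDERS

Claude

*Autonomous unpublished manuscript*

Österreicher [9] proved that the square root of the perimeter-type divergence $I_{f_p}$ is a distance for every $p\in(1,\infty)$. We derive this from a stronger inequality, which contains no root and connects different members of the class. Put $E_p=2^{-1/p}I_{f_p}$ and let $p,p_1,p_2\in(1,\infty]$. Then $E_p(Q_0,Q_1)\le E_{p_1}(Q_0,Q_2)+E_{p_2}(Q_2,Q_1)$ holds for all probability distributions if and only if $\frac1{p-1}\ge\frac1{p_1-1}+\frac1{p_2-1}$. For suitable $p_1,p_2$ this bound is strictly smaller than that of [9] on every triple of distinct distributions. For finite orders, the criterion extends to sums over the edges of any finite connected graph, where it becomes a bound on an effective resistance. For chains of finite orders with equality in the criterion we also prove a reverse inequality: suitable intermediate distributions make the bound exact up to the factor $\pi^2/(8\log 2)\approx1.78$, and this factor is optimal.

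The theorem of [9], whose case $p=2$ is due to Kafka, Österreicher and Vincze [5], has been extended several times. Österreicher and Vajda [10] continued the class to all $p>0$ and showed that the power $\min(p,\frac12)$ is a distance. Vajda [12] added the negative orders. For $p\ge\frac12$ the distance embeds isometrically into a Hilbert space (Fuglede [3], see also Hein and Bousquet [4]) and remains a distance on positive definite matrices (Sra [11], Theorem 4.1). Zhang [13] treats tracial $C^*$-algebras. All these triangle inequalities have the same order in their three terms. The closest inequality with varying orders known to us is the weak triangle inequality for Rényi divergences (see Mironov [8]), which also uses Hölder's inequality. Our results concern orders $p>1$ and probability distributions. They strengthen the triangle inequality itself and do not contain the embedding or matrix theorems.

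## 1. INTRODUCTION

Throughout, $(\Omega,\mathcal A)$ is a measurable space with $|\mathcal A|>2$, and $\mathcal M_1$ is the set of its probability distributions. Densities with respect to a common dominating $\sigma$-finite measure $\mu$ are denoted by the corresponding small letters. Logarithms are natural. For $x,y\ge0$ and $p\in[1,\infty)$ put

$$M_p(x,y)=\Big(\frac{x^p+y^p}{2}\Big)^{1/p},\qquad M_\infty(x,y)=\max(x,y),$$

and let $\varphi_p=M_p-M_1$ for $p\in(1,\infty]$.

**Definition** (cf. [9]). For $p\in(1,\infty]$ and $Q_0,Q_1\in\mathcal M_1$, the *normalized perimeter-type divergence of order $p$* is

$$E_p(Q_0,Q_1)=\int\varphi_p(q_0,q_1)\,d\mu=\int M_p(q_0,q_1)\,d\mu-1 .$$

We use the convention $1/\infty=0$. Then $E_p=2^{-1/p}I_{f_p}$ in the notation of [9], and $E_\infty(Q_0,Q_1)=\frac12\int|q_0-q_1|\,d\mu$. Each $E_p$ is symmetric, takes values in $[0,1]$ and vanishes exactly for $Q_0=Q_1$. The content of the theorem of [9] is therefore the inequality

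$$\sqrt{E_p(Q_0,Q_1)}\le\sqrt{E_p(Q_0,Q_2)}+\sqrt{E_p(Q_2,Q_1)},\qquad p\in(1,\infty).\tag{1}$$

Every metric space with three points is Euclidean, so the embeddability established in [3] says no more about a triple than (1) does. We shall use neither of these results.

**Remark 1.** Let $p\in(1,\infty)$ and let $s=1+\frac1{p-1}$ be the conjugate exponent. By Hölder's inequality,

$$\tfrac12(\alpha x+\beta y)\le M_p(x,y)\qquad\text{whenever }\alpha,\beta\ge0,\quad \alpha^s+\beta^s\le2.\tag{2}$$

If $m=M_p(x,y)>0$, both inequalities in (2) become equalities for $\alpha=(x/m)^{p-1}$, $\beta=(y/m)^{p-1}$.

For the examples we fix a set $A\in\mathcal A$ and points $\omega\in A$, $\omega'\notin A$, and write

$$B_u=u\,\delta_\omega+(1-u)\,\delta_{\omega'},\qquad u\in[0,1].$$

## 2. THE MAIN RESULT

We begin with the dependence of $E_p$ on the order. Part (b) of the next lemma also follows from the known concavity of $M_p$ in $p\ge1$ (Mildorf [7]), apart from strictness. We include a proof, since formula (3) is needed later.

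**Lemma 1.** Let $Q_0\ne Q_1$. Then

(a) $E_p(Q_0,Q_1)$ is strictly increasing in $p\in(1,\infty]$;

(b) $E_p(Q_0,Q_1)/(p-1)$ is strictly decreasing in $p\in(1,\infty)$.

*Proof.* Part (a) is the inequality between power means. For (b), differentiation gives

$$\frac{d^2}{du^2}\varphi_p(u,1)=\frac{p-1}{4}\,u^{-3/2}k_p(u),\qquad k_p(u)=\Big[\cosh\Big(\frac p2\log u\Big)\Big]^{-(2-1/p)}.\tag{3}$$

The function $\varphi_p(\cdot,1)$ and its derivative vanish at $1$. Hence

$$\frac{\varphi_p(u,1)}{p-1}=\frac14\int_u^1(v-u)\,v^{-3/2}k_p(v)\,dv,\qquad u\in[0,1).$$

For $v\neq1$ the number $k_p(v)$ is strictly decreasing in $p$. By symmetry and homogeneity, so is $\varphi_p(x,y)/(p-1)$ for all $x\ne y$. Integration gives (b). $\square$

**Remark 2.** Let $p<\infty$. By (3), $\varphi_p(x,y)\sim(p-1)(x-y)^2/(8x)$ as $y/x\to1$. Consequently

$$E_p(B_u,B_v)=\frac{p-1}{8}\cdot\frac{(u-v)^2}{u(1-u)}\,(1+o(1))\qquad\text{as }u-v\to0,\tag{4}$$

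uniformly for $u,v$ in a compact subset of $(0,1)$.

**Interpretation.** By [9], $1+E_p(Q_0,Q_1)$ is the ratio of two $l_p$-lengths: that of the lower boundary of the risk set of $(Q_0,Q_1)$, and that of the diagonal joining its end points. Formula (4) suggests a second reading. For close distributions, $E_p$ behaves like the energy dissipated in a wire of resistance $1/(p-1)$, and resistances in series add. The theorem states that this local rule decides the triangle inequality for arbitrary distributions.

**Theorem 1.** Let $p,p_1,p_2\in(1,\infty]$. The inequality

$$E_p(Q_0,Q_1)\le E_{p_1}(Q_0,Q_2)+E_{p_2}(Q_2,Q_1)\tag{5}$$

holds for all $Q_0,Q_1,Q_2\in\mathcal M_1$ if and only if

$$\frac1{p-1}\ \ge\ \frac1{p_1-1}+\frac1{p_2-1}.\tag{6}$$

For $p=p_1=p_2=\infty$ this is the triangle inequality for the variation distance. For finite $p$ it improves (1) as follows.

**Corollary.** Let $p\in(1,\infty)$ and $Q_2\notin\{Q_0,Q_1\}$. Put $d_1=\sqrt{E_p(Q_0,Q_2)}$, $d_2=\sqrt{E_p(Q_2,Q_1)}$ and $p_i=1+(p-1)(d_1+d_2)/d_i$. Then

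$$E_p(Q_0,Q_1)\le E_{p_1}(Q_0,Q_2)+E_{p_2}(Q_2,Q_1)<(d_1+d_2)^2 .$$

*Proof.* These orders satisfy (6) with equality, and $p_1,p_2>p$. By Lemma 1(b), the two terms in the middle are strictly smaller than $d_1(d_1+d_2)$ and $d_2(d_1+d_2)$ respectively. $\square$

Theorem 1 rests on three lemmas. The idea is to regard the exponent $s$ in (2) as a function of the pair $(\alpha,\beta)$ and to prove a triangle inequality for this function.

**Lemma 2.** Let $V(\xi)=(1+\xi)\log(1+\xi)+(1-\xi)\log(1-\xi)$. Then

$$h(\xi)=\frac{(1+\xi)\log^2(1+\xi)}{V(\xi)},\qquad \xi\in(0,1),$$

is strictly decreasing.

*Proof.* Denote the numerator by $N$. The functions $N,N',V,V'$ vanish at $0$, and $V''(\xi)=2/(1-\xi^2)>0$. The quotient

$$\frac{N''(\xi)}{V''(\xi)}=(1-\xi)\big(1+\log(1+\xi)\big)$$

has the derivative $-\log(1+\xi)-2\xi/(1+\xi)<0$.

We use the monotone form of l'Hôpital's rule [1]: if $F(0)=G(0)=0$, $G'>0$ on $(0,1)$ and $F'/G'$ is strictly decreasing there, then so is $F/G$. Applied to $(N',V')$ and then to $(N,V)$, it gives the assertion. $\square$

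For $0<a\le b<1$ consider

$$G(s)=(1+a)^s+(1-b)^s-2 .$$

This function is strictly convex, with $G(0)=0$, $G(1)=a-b\le0$ and $G(s)\to\infty$ as $s\to\infty$. It therefore has exactly one positive zero $S=S(a,b)$. Moreover $S\ge1$, $G'(S)>0$, $S(a,a)=1$, and

$$(1+a)^s+(1-b)^s\le2\qquad\text{for }0<s\le S(a,b).\tag{7}$$

By the implicit function theorem, $S$ is continuously differentiable.

**Lemma 3.** If $0<a<b<c<1$, then

$$S(a,c)-1<\big(S(a,b)-1\big)+\big(S(b,c)-1\big).$$

*Proof.* Let $0<u\le v<1$ and $S=S(u,v)$. Define $\xi\in(0,1)$ by $(1+u)^S=1+\xi$, so that $(1-v)^S=1-\xi$. For the function $G$ belonging to $(u,v)$ we have

$$G'(S)=(1+\xi)\log(1+u)+(1-\xi)\log(1-v)=\frac{V(\xi)}{S}.$$

Implicit differentiation and the identity $S=\log(1+\xi)/\log(1+u)$ yield

$$\partial_2S(u,v)=\frac{S(1-v)^{S-1}}{G'(S)}>0,\qquad
-\partial_1S(u,v)=\frac{S^2(1+\xi)}{(1+u)V(\xi)}=\frac{h(\xi)}{(1+u)\log^2(1+u)}.$$

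For fixed $u$, the first formula shows that $S$, and with it $\xi$, is strictly increasing in $v$. By Lemma 2 and the second formula,

$$-\partial_1S(u,c)<-\partial_1S(u,b)\qquad\text{for }u\in[a,b].$$

Integration over $[a,b]$ gives $S(a,c)-S(b,c)<S(a,b)-S(b,b)=S(a,b)-1$. $\square$

**Lemma 4.** If $p,p_1,p_2\in(1,\infty]$ satisfy (6), then for all $x,y,z\ge0$

$$M_p(x,y)+z\le M_{p_1}(x,z)+M_{p_2}(z,y).\tag{8}$$

Equivalently, $\varphi_p(x,y)\le\varphi_{p_1}(x,z)+\varphi_{p_2}(z,y)$.

*Proof.* Since $M_p$ is nondecreasing and continuous in $p\in(1,\infty]$, we may assume that equality holds in (6) and that all three orders are finite. The conjugate exponents then satisfy

$$s-1=(s_1-1)+(s_2-1),\qquad s_1,s_2>1.$$

For $x=y$, (8) follows from $M_{p_i}\ge M_1$. By continuity, and after exchanging $(x,p_1)$ and $(y,p_2)$ if necessary, we may thus assume $x>y>0$.

Put $m=M_p(x,y)$ and define $a,c$ by

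$$1+a=(x/m)^{p-1},\qquad 1-c=(y/m)^{p-1}.$$

Then $a>0$ and $0<c<1$. By Remark 1,

$$(1+a)^s+(1-c)^s=2,\qquad \tfrac12\big[(1+a)x+(1-c)y\big]=m.$$

Since $M_1(1+a,1-c)<M_s(1+a,1-c)=1$, we have $a<c$. Hence $S(a,c)=s$.

Now $S(a,a)=1<s_1<s=S(a,c)$, so there is $b\in(a,c)$ with $S(a,b)=s_1$. Lemma 3 gives $S(b,c)>s-s_1+1=s_2$. By (7) and (2),

$$M_{p_1}(x,z)\ge\tfrac12\big[(1+a)x+(1-b)z\big],\qquad
M_{p_2}(z,y)\ge\tfrac12\big[(1+b)z+(1-c)y\big].$$

The two right-hand sides add up to $m+z$. $\square$

*Proof of Theorem 1.* If (6) holds, apply Lemma 4 to $(x,y,z)=(q_0,q_1,q_2)$ and integrate.

Conversely, assume (5) for all triples. If $p_1=\infty$, the choice $Q_2=Q_0\neq Q_1$ and Lemma 1(a) give $p\le p_2$, which is (6). The case $p_2=\infty$ is symmetric.

Let $p_1,p_2<\infty$, and suppose first that $p<\infty$. With $r_i=1/(p_i-1)$, take

$$Q_0=B_{1/2-\varepsilon r_1},\qquad Q_2=B_{1/2},\qquad Q_1=B_{1/2+\varepsilon r_2}.$$

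Divide (5) by $\varepsilon^2$ and let $\varepsilon\downarrow0$. By (4) we obtain $(p-1)(r_1+r_2)^2\le r_1+r_2$, which is (6). Finally, $p=\infty$ is impossible, since (5) would then hold for every finite $p$. $\square$

**Remark 3.** Theorem 1 shows that $\tau\mapsto E_{1+1/\tau}$ is a metric modular in the sense of Chistyakov [2]. As usual for modulars, this produces distances without taking roots. For every $c>0$,

$$\inf_{1<p\le\infty}\Big[E_p(Q_0,Q_1)+\frac c{p-1}\Big]$$

is a distance on $\mathcal M_1$. Indeed, the triangle inequality follows from (5) with equality in (6). The infimum vanishes for $Q_0=Q_1$ and is always at least $\min\big(c,E_2(Q_0,Q_1)\big)$.

## 3. NETWORKS

Consider a finite connected graph without loops, with two distinguished vertices $0$ and $1$. Multiple edges are allowed. Each edge $e$ carries an order $p_e\in(1,\infty)$ and a weight $c_e>0$, and we give it the conductance

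$$g_e=c_e(p_e-1).$$

We recall some standard facts (see [6], Chapters 2 and 3). There is a unique function $U$ on the vertices, with $U_0=0$, such that the currents $g_e(U_w-U_v)$ from $v$ to $w$ along the edges $e=\{v,w\}$ form a unit flow from $0$ to $1$. The number $R=U_1>0$ is the *effective resistance*. Put

$$\Delta_e=|U_w-U_v|,\qquad \theta_e=g_e\Delta_e .$$

Direct every edge with $\theta_e>0$ towards its end of larger potential. The resulting graph has no directed cycle. Repeatedly choosing a directed path from $0$ to $1$ and subtracting its smallest current therefore exhausts the flow. This gives directed paths $\gamma$ from $0$ to $1$ and numbers $w_\gamma>0$ such that

$$\sum_\gamma w_\gamma=1,\qquad \theta_e=\sum_{\gamma\ni e}w_\gamma,\qquad \sum_{e\in\gamma}\Delta_e=R\ \text{ for each }\gamma.\tag{9}$$

In particular, $\theta_e\le1$ and $\sum_eg_e\Delta_e^2=\sum_e\theta_e\Delta_e=R$.

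**Theorem 2.** Suppose that $c_e\ge\theta_e$ for every edge, as is always the case when all $c_e\ge1$. Let $p\in(1,\infty)$. The inequality

$$E_p(Q_0,Q_1)\le\sum_{e=\{v,w\}}c_e\,E_{p_e}(Q_v,Q_w)\tag{10}$$

holds for every assignment of distributions $Q_v\in\mathcal M_1$ to the vertices if and only if $\frac1{p-1}\ge R$.

*Proof.* Let $1/(p-1)\ge R$. For $e=\{v,w\}$ write $E_r(e)=E_r(Q_v,Q_w)$. If $\theta_e>0$, put $\tilde p_e=1+1/\Delta_e$. Then

$$\tilde p_e-1=\frac{c_e}{\theta_e}(p_e-1)\ge p_e-1,$$

so Lemma 1(b) gives $\theta_eE_{\tilde p_e}(e)\le c_eE_{p_e}(e)$.

Along each path $\gamma$ we have $\sum_{e\in\gamma}1/(\tilde p_e-1)=R$. Lemma 1(a) and repeated use of Theorem 1 show that $E_p(Q_0,Q_1)\le\sum_{e\in\gamma}E_{\tilde p_e}(e)$. Averaging with the weights $w_\gamma$ and using (9), we obtain

$$E_p(Q_0,Q_1)\le\sum_{e:\,\theta_e>0}\theta_eE_{\tilde p_e}(e)\le\sum_ec_eE_{p_e}(e).$$

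Conversely, insert $Q_v=B_{1/2+\varepsilon U_v}$ in (10) and let $\varepsilon\downarrow0$. By (4), $(p-1)R^2\le\sum_eg_e\Delta_e^2=R$. $\square$

**Remark 4.** For a path with two edges and $c_1,c_2\ge1$, the criterion reads

$$\frac1{p-1}\ge\frac1{c_1(p_1-1)}+\frac1{c_2(p_2-1)}.$$

Inequality (1) is equivalent to the family of special cases $p_1=p_2=p$, $\frac1{c_1}+\frac1{c_2}=1$.

The hypothesis on the weights cannot be omitted. A single edge with $c_e<1$ and $p_e=1+(p-1)/c_e$ has $R=1/(p-1)$. By Lemma 1(b), it violates (10) for all $Q_0\ne Q_1$.

## 4. A REVERSE INEQUALITY

The necessity of (6) was shown by means of close distributions. We now prove that the bound is nearly attained for every pair of end points, and for chains of any length.

**Theorem 3.** Let $n\ge1$ and let $p,p_1,\dots,p_n\in(1,\infty)$ satisfy $\frac1{p-1}=\sum_{i=1}^n\frac1{p_i-1}$. Then for all $Q_0,Q_1\in\mathcal M_1$

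$$E_p(Q_0,Q_1)\ \le\ \inf\sum_{i=1}^nE_{p_i}(P_{i-1},P_i)\ \le\ \frac{\pi^2}{8\log2}\,E_p(Q_0,Q_1),\tag{11}$$

where the infimum is taken over all $P_0,\dots,P_n\in\mathcal M_1$ with $P_0=Q_0$ and $P_n=Q_1$. Among constants independent of $n$, of the orders and of the distributions, both $1$ and $\pi^2/(8\log2)$ are best possible.

The proof needs a continuous version of Lemma 4 and two estimates. Write $L(w)=\log\cosh w$.

**Lemma 5.** Let $g>0$. Let $t\mapsto x_t$ be continuously differentiable on $[\alpha,\beta]$ and positive on $(\alpha,\beta)$. Then

$$\varphi_{1+g/(\beta-\alpha)}(x_\alpha,x_\beta)\le\frac1g\int_\alpha^\beta x_t\,L\Big(\frac{g\,\dot x_t}{2x_t}\Big)\,dt .$$

*Proof.* The integrand is nonnegative and the left-hand side is continuous in $\alpha,\beta$. We may therefore assume $x_t>0$ on the closed interval.

Divide the interval into equal parts of length $\varepsilon$ and put $r=1+g/\varepsilon$. By repeated use of Lemma 4, the left-hand side is at most the sum of the terms $\varphi_r(x_t,x_{t+\varepsilon})$ over these parts. With $w=\frac12\log(x_{t+\varepsilon}/x_t)$,

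$$\varphi_r(x_t,x_{t+\varepsilon})=\sqrt{x_tx_{t+\varepsilon}}\,\Big[\exp\Big(\frac{L(rw)}r\Big)-\cosh w\Big].$$

Uniformly in $t$, we have $w=O(\varepsilon)$ and $rw=g\dot x_t/(2x_t)+o(1)$. Hence this term equals $\frac\varepsilon g\,x_tL\big(g\dot x_t/(2x_t)\big)+o(\varepsilon)$, and the sums converge to the asserted bound. $\square$

**Lemma 6.** Let $g>0$ and $x_t=x\cos^2\frac{\pi t}2+y\sin^2\frac{\pi t}2$, where $x,y\ge0$ and $x+y>0$. Put

$$W(x,y)=\frac1g\int_0^1x_t\,L\Big(\frac{g\,\dot x_t}{2x_t}\Big)\,dt .$$

Then

$$W(x,y)\le\frac{\pi^2}{16}\,g\,(\sqrt x-\sqrt y)^2\quad\text{for }x,y>0,\qquad W(0,1)=W(1,0)\le\frac{\pi^2}{16}\cdot\frac g{1+g}.$$

*Proof.* Let $x,y>0$. We have $\dot x_t^2=\pi^2(x_t-x)(y-x_t)$, $\int_0^1x_t\,dt=(x+y)/2$ and $\int_0^1dt/x_t=1/\sqrt{xy}$. Since $L(w)\le w^2/2$,

$$W(x,y)\le\frac g8\int_0^1\frac{\dot x_t^2}{x_t}\,dt=\frac{\pi^2g}{8}\Big(\frac{x+y}2-\sqrt{xy}\Big).$$

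This is the first bound.

The equality $W(0,1)=W(1,0)$ follows by reversing $t$. The substitution $v=\cot(\pi t/2)$ gives

$$\Phi(g):=g\,W(0,1)=\frac2\pi\int_0^\infty\frac{L(\pi gv/2)}{(1+v^2)^2}\,dv,\qquad \Phi(0+)=0.$$

We differentiate under the integral sign and use the classical formulas

$$\tanh\frac{\pi w}2=\frac4\pi\sum_{j\ge0}\frac{w}{(2j+1)^2+w^2},\qquad
\int_0^\infty\frac{v^2\,dv}{(1+v^2)^2(m^2+g^2v^2)}=\frac{\pi}{4(m+g)^2}\quad(m>0).$$

They yield

$$\Phi'(g)=\sum_{j\ge0}\frac g{(2j+1+g)^2}=\frac{g\,T(g)}{(1+g)^2},\qquad\text{where }T(g)=\sum_{j\ge0}\Big(\frac{\kappa}{j+\kappa}\Big)^2,\quad \kappa=\frac{1+g}2 .$$

Here $T(0)=\pi^2/8$. With $b_j=1/\big((j+\kappa-1)(j+\kappa)\big)$ we have $(j+\kappa)^{-3}\le\frac12(b_j-b_{j+1})$ for $j\ge1$. Therefore

$$T'(g)=\sum_{j\ge1}\frac{\kappa j}{(j+\kappa)^3}\le\frac\kappa2\sum_{j\ge1}j\,(b_j-b_{j+1})=\frac\kappa2\sum_{j\ge1}b_j=\frac12<\frac{\pi^2}{16}.$$

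Thus $T(g)\le\frac{\pi^2}{16}(2+g)$. Since $g(2+g)/(1+g)^2$ is the derivative of $g^2/(1+g)$, integration gives $\Phi(g)\le\frac{\pi^2}{16}\,g^2/(1+g)$. $\square$

**Lemma 7.** Let $p\in(1,\infty)$, $g=p-1$, $s=1+1/g$ and $u_0=s^{-2}$. Define the continuous function

$$H(u)=\begin{cases}\frac12\big(\frac1s-u\big),&0\le u\le u_0,\\[2pt] \frac g2\,(1-\sqrt u)^2,&u_0\le u\le1.\end{cases}$$

Then $\varphi_p(u,1)\ge H(u)\log2$ for all $u\in[0,1]$.

*Proof.* Put $\ell=\log2$ and $D(u)=\varphi_p(u,1)-\ell H(u)$. The function

$$a\mapsto(1+\ell a)^{1/a}=\exp\int_0^\ell\frac{dv}{1+av}$$

extends to a convex function on $[0,1]$, with end values $2$ and $1+\ell$. Hence $(1+\ell/s)^s\le2-(1-\ell)/s$. Since $1-\ell<\exp(-1)$ and $s\le\exp(s-1)$, we also have $(1-\ell)^s\le(1-\ell)/s$. So (2) applies with $\alpha=1-\ell$ and $\beta=1+\ell/s$, and gives

$$\varphi_p(u,1)\ge\frac\ell2\Big(\frac1s-u\Big).$$

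Thus $D\ge0$ on $[0,u_0]$.

On $(u_0,1)$, formula (3) gives $D''(u)=\frac g4u^{-3/2}\big(k_p(u)-\ell\big)$, where $k_p$ increases to $k_p(1)=1>\ell$. There is therefore a point $u_1\in[u_0,1)$ such that $D$ is concave on $[u_0,u_1]$ and convex on $[u_1,1]$. From $D(1)=D'(1)=0$ we get $D\ge0$ on $[u_1,1]$. Concavity and $D(u_0),D(u_1)\ge0$ give the same on $[u_0,u_1]$. $\square$

*Proof of Theorem 3.* The lower bound follows from Theorem 1 by induction, and it is an equality for $n=1$.

*The upper bound.* Put $g=p-1$ and choose $0=t_0<\dots<t_n=1$ with $t_i-t_{i-1}=g/(p_i-1)$. With $x_t$ as in Lemma 6, let

$$F(x,y)=\sum_{i=1}^n\varphi_{p_i}(x_{t_{i-1}},x_{t_i}),\qquad x,y\ge0.$$

Each $\varphi_{p_i}$ is a norm minus a linear function, and $x_t$ is linear in $(x,y)$. Hence $F$ is convex and positively homogeneous of degree one. Lemma 5, applied on each interval $[t_{i-1},t_i]$, gives $F\le W$.

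By Lemma 6, the inequality $F(u,1)\le\frac{\pi^2}8H(u)$ holds for $u\in[u_0,1]$ and for $u=0$. Since $H$ is affine on $[0,u_0]$ and $F$ is convex, it holds on all of $[0,1]$. The same argument applies to $F(1,u)$. Lemma 7 and homogeneity now yield

$$F(x,y)\le\frac{\pi^2}{8\log2}\,\varphi_p(x,y)\qquad\text{for all }x,y\ge0.$$

Insert $(x,y)=(q_0,q_1)$ and integrate. This proves the upper bound in (11), with

$$P_i=\cos^2\Big(\frac{\pi t_i}2\Big)Q_0+\sin^2\Big(\frac{\pi t_i}2\Big)Q_1 .$$

*Optimality of the upper constant.* Take $Q_0=B_0$, $Q_1=B_1$ and $p_1=\dots=p_n=2$, so that $p=1+1/n$. Then

$$n\,E_p(Q_0,Q_1)=n\big(2^{1/(n+1)}-1\big)\to\log2 .$$

Denote the infimum in (11) by $\Sigma_n$. It remains to show that $\liminf n\Sigma_n\ge\pi^2/8$.

For each $n$ choose a chain whose sum is at most $\Sigma_n+n^{-2}$. Write $P_i(A)=u_i=\sin^2\vartheta_i$ with $\vartheta_i\in[0,\pi/2]$, so that $\vartheta_0=0$ and $\vartheta_n=\pi/2$. Minkowski's inequality on $A$ and on its complement gives

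$$E_2(P_{i-1},P_i)\ge E_2(B_{u_{i-1}},B_{u_i}).$$

The upper bound in (11) shows that $\Sigma_n\to0$. The function $E_2(B_u,B_v)$ is continuous on $[0,1]^2$ and vanishes only on the diagonal. Hence $\max_i|\vartheta_i-\vartheta_{i-1}|\to0$.

Fix $\eta\in(0,\pi/8)$. For large $n$, the steps with both ends in $[\eta,\frac\pi2-\eta]$ cover the interval $[2\eta,\frac\pi2-2\eta]$. By (4), uniformly over these steps,

$$E_2(B_{u_{i-1}},B_{u_i})=\tfrac12(\vartheta_i-\vartheta_{i-1})^2\,(1+o(1)).$$

There are at most $n$ such steps, so the Cauchy–Schwarz inequality gives $\liminf n\Sigma_n\ge\frac12(\frac\pi2-4\eta)^2$. Letting $\eta\downarrow0$ completes the proof. $\square$

**Remark 5.** For a chain of $n$ steps, (1) and the Cauchy–Schwarz inequality give the linear bound

$$E_p(Q_0,Q_1)\le n\sum_{i=1}^nE_p(P_{i-1},P_i).\tag{12}$$

Theorem 1 replaces each term $nE_p$ by the smaller quantity $E_{1+n(p-1)}$.

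In contrast to (11), inequality (12) has no reverse with a universal constant. Indeed, $M_p\ge2^{-1/p}M_\infty$ implies $E_p\ge E_\infty-2(1-2^{-1/p})$. If $Q_0$ and $Q_1$ are mutually singular, the right-hand side of (12) is therefore at least $n\big(1-2n(1-2^{-1/p})\big)$ for every chain. This tends to $n$ as $p\to\infty$, while the left-hand side is at most $1$.
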